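# A Short Proof of the Convergence Rates of a Method for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

The convergence rate theorem of Wei, Qi and Birge for minimizing a proper closed convex function $f$ is derived from a single one-step inequality. It is assumed that minimizers exist, that $f$ grows near them at least like a power of the distance, and that the proximal parameters are bounded away from zero. Convergence of the values and the finite, linear and superlinear cases are all read from this inequality. The set of minimizers need not be compact. In two of the three superlinear cases, the upper growth bound previously used for the distances to the minimizers is also unnecessary. An example shows that it cannot be omitted in the third.

*Keywords:* Convex minimization; Inexact proximal point method; Growth condition; Superlinear convergence

*AMS Subject Classification:* Primary 90C25, Secondary 65K05

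## 1 INTRODUCTION

Let $f$ be a proper closed convex function on $R^n$, and let $\|\cdot\|$ be the Euclidean norm. Proximal methods for the problem

$$\min\{f(x):\ x\in R^n\} \tag{1}$$

converge at a rate governed by the growth of $f$ near its minimizers and by the proximal term (see Kort and Bertsekas [5], Rockafellar [10] and Luque [7]).

Wei, Qi and Birge [12] introduced a general method that includes proximal steps computed with a fixed relative error. Their main result, Theorem 2.2 of [12], gives conditions for its finite, linear and superlinear convergence. It is the only proof for this general method that we know. It first obtains convergence from the boundedness of level sets and the closedness of the subdifferential. It then proves a gradient inequality and an implicit recursion for the values. Finally it treats the parameter ranges, finite termination and the distances by separate arguments. The later analyses of related methods in [3,6,9] bound the decrease of $f$ from below by a power of the step length, and the method of [12] supplies no such bound.

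Can the whole theorem be obtained from one estimate? We show that it can. We compare the new iterate with a point on the segment from the old iterate to its nearest minimizer. This gives Lemma 2.1, which governs the values and the distances together. No subsequences, compactness arguments or external results are needed.

The ingredients have precedents. Solodov and Svaiter [11] used the hyperplane through an inexact proximal point to separate the old iterate from the solutions (see also [4]). Bolte, Daniilidis, Ley and Mazet [1] estimated exact proximal steps by distances to level sets. Comparison along a segment to a minimizer is a familiar device (see [8]), and so is the extension of a local growth bound by convexity (see [2]). The first two estimates in the proof of Lemma 2.1 are standard and also occur in [12]. Our contribution is to combine these ideas into one inequality that yields the whole theorem.

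Section 2 contains the proof. Section 3 applies the theorem to the inexact proximal point method, and Section 4 closes with some remarks.

## 2 THE METHOD AND ITS CONVERGENCE

### 2.1 The Algorithm and a One-Step Inequality

**Algorithm 1** ([12]) Fix $q>1$ and $x_1\in R^n$. At step $k$, choose $t_k>0$, a point $x_{k+1}$ and a subgradient $g_{k+1}\in\partial f(x_{k+1})$ with

$$g_{k+1}^T(x_k-x_{k+1})\ge t_k\|g_{k+1}\|^q. \tag{2}$$

Throughout, the set $X^*$ of minimizers of (1) is nonempty. It is closed, so nearest minimizers exist. Let $f^*$ be the minimum value and $\rho(x;X^*)$ the distance from $x$ to $X^*$. For $k\ge2$ the value $f(x_k)$ is finite, and we write

$$e_k=f(x_k)-f^*,\qquad d_k=\rho(x_k;X^*),\qquad r_k=e_{k+1}/e_k\quad(\text{if } e_k>0).$$

**LEMMA 2.1** *For $k\ge2$ we have $e_{k+1}\le e_k$. If $e_{k+1}>0$, then*

$$t_k\left(\frac{e_{k+1}}{d_{k+1}}\right)^{q-1}\le(1-r_k)\,d_k. \tag{3}$$

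*Proof* Write $g=g_{k+1}$. We use the subgradient inequality $f(y)\ge f(x_{k+1})+g^T(y-x_{k+1})$ at three points.

At $y=x_k$, together with (2), it gives $e_{k+1}\le e_k$. Now let $e_{k+1}>0$. At the minimizer nearest to $x_{k+1}$ it gives $\|g\|\ge e_{k+1}/d_{k+1}>0$.

Finally, take $y=\bar x+r_k(x_k-\bar x)$, where $\bar x$ is the minimizer nearest to $x_k$. By convexity, $f(y)\le f^*+r_ke_k=f(x_{k+1})$, so $g^Ty\le g^Tx_{k+1}$. Hence

$$t_k\|g\|^q\le g^T(x_k-x_{k+1})\le g^T(x_k-y)\le\|g\|\,(1-r_k)\,d_k.$$

Divide by $\|g\|$ and use $\|g\|\ge e_{k+1}/d_{k+1}$. ∎

### 2.2 Convergence Rates

**Assumption 1** There are $\alpha>0$, $p\ge1$ and $\delta>0$ such that

$$f(x)-f^*\ge\alpha\,\rho(x;X^*)^p\quad\text{whenever }\rho(x;X^*)\le\delta. \tag{4}$$

A nonnegative sequence $w_k\to0$ converges *superlinearly* if $w_{k+1}/w_k\to0$, and *linearly* if $\limsup w_{k+1}/w_k<1$. A sequence that is eventually zero counts as both. Put

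$$\kappa=(p-1)(q-1).$$

The next theorem contains all the assertions of Theorem 2.2 of [12]. There $X^*$ is also assumed compact, and (5) is assumed in all three cases of (iii).

**THEOREM 2.1** *Let $X^*\neq\emptyset$, let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 1 with $\inf t_k>0$. Consider the conditions*

(a) $\kappa<1$;

(b) $\kappa=1$ *and* $t_k\to+\infty$;

(c) $\kappa>1$ *and* $t_k\,e_k^{(\kappa-1)/p}\to+\infty$.

*Then the following statements hold.*

(i) *$e_k\to0$ and $d_k\to0$. If $p=1$, then $x_k\in X^*$ for all large $k$.*

(ii) *Under any of* (a), (b), (c), *$e_k\to0$ superlinearly. Whenever $\kappa=1$, we have $e_{k+1}\le e_k/(1+\alpha^{q-1}t_k)$ for all large $k$, so $e_k\to0$ linearly.*

(iii) *Under* (a) *or* (b), *$d_k\to0$ superlinearly. The same holds under* (c) *if, for some $\beta<+\infty$,*

$$f(x)-f^*\le\beta\,\rho(x;X^*)^p\quad\text{whenever }\rho(x;X^*)\le\delta. \tag{5}$$

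*Proof* If some $e_k$ vanishes, so do all later ones, and every assertion holds. So suppose that $e_k>0$ for all $k\ge2$.

We first extend (4) to all these iterates. If $d_k>\delta$, the segment from $x_k$ to its nearest minimizer contains a point at distance exactly $\delta$ from $X^*$. At that point, (4) and convexity give

$$\alpha\delta^p\le(\delta/d_k)\,e_k\le(\delta/d_k)\,e_2.$$

For such $k$, therefore, $e_k\ge\alpha\delta^p$ and $d_k\le e_2/(\alpha\delta^{p-1})$. Hence there is $a\in(0,\alpha]$ with $e_k\ge a\,d_k^p$ for all $k\ge2$.

Put $u_k=(e_k/a)^{1/p}$. Then $d_k\le u_k$, so $e_{k+1}/d_{k+1}\ge a\,u_{k+1}^{p-1}$, and (3) yields

$$a^{q-1}\,t_k\,u_{k+1}^{\kappa}\le(1-r_k)\,d_k\le(1-r_k)\,u_k. \tag{6}$$

All three statements follow from (6).

(i) The sequence $u_k$ is nonincreasing, so either $u_k\to0$ or $r_k\to1$. In both cases the right side of (6) tends to zero, and thus $u_{k+1}^\kappa\to0$. This is impossible if $p=1$, since then $\kappa=0$. So for $p=1$ some iterate must be optimal. From now on $\kappa>0$, and $u_k\to0$. Hence $e_k\to0$ and $d_k\to0$. In particular $d_k\le\delta$ for large $k$, and for those $k$ we may take $a=\alpha$.

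(ii) Since $u_{k+1}=r_k^{1/p}u_k$, (6) gives

$$a^{q-1}\,\bigl(t_ku_k^{\kappa-1}\bigr)\,r_k^{\kappa/p}\le1-r_k.$$

Each of (a), (b), (c) makes $t_ku_k^{\kappa-1}\to+\infty$, so $r_k\to0$. If $\kappa=1$, use $r_k\le r_k^{1/p}$ to get $\alpha^{q-1}t_kr_k\le1-r_k$ for large $k$. This is the stated linear bound.

(iii) Since $d_{k+1}\le u_{k+1}$, the first inequality of (6) gives

$$a^{q-1}\,\bigl(t_kd_k^{\kappa-1}\bigr)\,(d_{k+1}/d_k)^{\kappa}\le1.$$

Under (a) or (b), $t_kd_k^{\kappa-1}\to+\infty$. This also holds under (c) and (5), because then $d_k\ge(e_k/\beta)^{1/p}$ for large $k$. Hence $d_{k+1}/d_k\to0$. ∎

The proof is now complete. The remark and example below only show how sharp the estimates are.

**Remark 2.1** If $0<\kappa<1$ in Theorem 2.1, then (6) gives a constant $C$ with

$$d_{k+1}\le C\,d_k^{1/\kappa},\qquad e_{k+1}\le C\,e_k^{1/\kappa}\qquad(k\ge2).$$

The order $1/\kappa$ cannot be improved. Take $f(x)=|x|^p$ on $R$, $t_k=1$, and positive iterates with equality in (2). Then $x_k=x_{k+1}+p^{q-1}x_{k+1}^{\kappa}$, so $x_k/x_{k+1}^\kappa\to p^{q-1}$.

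**Example 2.1** Condition (5) cannot be omitted in case (c) of (iii). Let $f(\xi,\eta)=\xi^4+\eta^2$ and $q=2$. Assumption 1 holds with $p=4$, $\alpha=1/2$ and $\delta=1$, and (c) reads $t_ke_k^{1/2}\to+\infty$. Put

$$s_1=\tfrac12,\qquad s_{j+1}=s_j^7,\qquad A_j=(s_j^4,0),\qquad B_j=(2s_j^4,s_j^7).$$

Take the iterates $A_1,B_2,A_2,B_3,A_3,\dots$, and define $t_k$ by equality in (2). Write $s=s_j$. The step from $B_j$ to $A_j$ has $t_k=1/(4s^8)$ and $e_k^{1/2}\ge s^7$. The step from $A_j$ to $B_{j+1}$ has $e_k^{1/2}=s^8$ and

$$t_k=\frac{32s^{88}-2s^{98}-64s^{112}}{4s^{98}+1024s^{168}}\sim8s^{-10}.$$

All $t_k$ are positive, they tend to $+\infty$, and (c) holds. However, $\|A_j\|/\|B_j\|\to1/2$.

## 3 APPLICATION TO THE INEXACT PROXIMAL POINT METHOD

The following is Algorithm B of [12]. For $\tau=1$ it uses the relative error criterion of [10], without requiring the tolerances to be summable.

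**Algorithm 2** Fix $\tau>0$ and $x_1\in R^n$. Given $c_k>0$ and $\sigma_k\ge0$, choose $x_{k+1}=x_k+h_k$ and $g_{k+1}\in\partial f(x_{k+1})$ with

$$\bigl\|c_kg_{k+1}+\|h_k\|^{\tau-1}h_k\bigr\|\le\sigma_k\|h_k\|^\tau, \tag{7}$$

where $\|h_k\|^{\tau-1}h_k$ is read as $0$ if $h_k=0$.

**COROLLARY 3.1** *Let $X^*\ne\emptyset$, let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 2 with $\inf c_k>0$ and $\limsup\sigma_k<1$. Then $e_k\to0$ and $d_k\to0$. Moreover:*

(i) *if $p=1$, then $x_k\in X^*$ for all large $k$;*

(ii) *if $1<p<\tau+1$, then $e_k$ and $d_k$ converge with order at least $\tau/(p-1)$;*

(iii) *if $p=\tau+1$, then $e_k$ converges linearly, and both sequences converge superlinearly when $c_k\to+\infty$.*

*Proof* We repeat the reduction in Theorem 3.1 of [12]. After discarding finitely many steps, we have $\sup\sigma_k<1$. By (7) and the Cauchy–Schwarz and triangle inequalities,

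$$-c_k\,g_{k+1}^Th_k\ge(1-\sigma_k)\|h_k\|^{\tau+1},\qquad c_k\|g_{k+1}\|\le(1+\sigma_k)\|h_k\|^\tau.$$

Eliminating $\|h_k\|$ gives (2) with

$$q=1+1/\tau,\qquad t_k=(1-\sigma_k)(1+\sigma_k)^{-q}\,c_k^{1/\tau}.$$

Thus $\kappa=(p-1)/\tau$, and $t_k/c_k^{1/\tau}$ lies between two positive constants. Apply Theorem 2.1 and Remark 2.1. ∎

For exact steps, rates of this kind go back to [5]. For bounded parameters and bounded iterates, superlinear convergence in case (ii) also falls within the framework of [9].

## 4 CONCLUDING REMARKS

The argument of [12] bounds $t_k\|g_{k+1}\|^q$ by $e_k-e_{k+1}$, which leads to a recursion for the values alone. Lemma 2.1 instead bounds $t_k\|g_{k+1}\|^{q-1}$ by $(1-r_k)d_k$. The factor $1-r_k$ gives convergence, finite termination and the linear rate. The factor $d_k$ gives the superlinear rates for both the values and the distances. The threshold $(p-1)(q-1)=1$ arises because (6) compares the $\kappa$-th power of the new error with the old error.

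As in [12], the rates count steps of Algorithm 1. They do not measure the work needed to find a point satisfying (2).
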